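\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Large-$N$ recovery time of the gradient flow in the spiked tensor model with random initial conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the gradient flow of the spiked tensor model of order $p\ge3$, with Gaussian noise and uniformly random initial conditions, taking the large-$N$ limit before the large-time limit. At signal strength $\lambda=\gamma N^{(p-2)/2}$, a single trajectory finds the signal however small $\gamma>0$ is. As $\gamma\to0$, the limiting recovery time obeys $\log\log\tau\sim K_p\gamma^{-2/(p-2)}$ in probability, with an explicit constant $K_p$. For $1\ll\lambda\ll N^{(p-2)/2}$ and runs of large fixed length, the logarithm of the required number of starting points is $K_pN\lambda^{-2/(p-2)}$ to leading order. The constant comes from a melonic fixed point equation in a Hilbert space of trees.
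\end{abstract}

\section{Introduction}
When gradient descent fails in a rough landscape, there are two obvious remedies: to wait longer, or to start again from another point. We compute what each of them gains in the spiked tensor model (tensor PCA) \cite{RM}. Fix $p\ge3$. A unit vector $u\in\RR^N$ has to be estimated from the function
\begin{equation}
 H(x)=H_0(x)+\lambda\ip ux^p,\qquad H_0(x)=N^{-1/2}\ip{W}{x^{\otimes p}},
\end{equation}
where $W$ is the symmetrization of a tensor with independent standard Gaussian entries. The gradient flow on the unit sphere is
\begin{equation}\label{flow}
 \dot x=\nabla H(x)-pH(x)\,x ,
\end{equation}
with $x(0)$ uniform and independent of $W$. The overlap and the recovery time are
\[
 m(t)=\ip u{x(t)},\qquad \tau_N=\inf\{t:\ m(t)^p\ge2^{-p}\}.
\]
We always have $\lambda\to\infty$. With high probability $\dot m=p\lambda m^{p-1}(1-m^2)+O(1)$, so $m^p=1-o(1)$ at all times after $\tau_N+o(1)$.

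Estimation is statistically possible for $\lambda$ of order one, while the known polynomial-time methods need $\lambda\gtrsim N^{(p-2)/4}$ \cite{RM,HSS}. Ben Arous, Gheissari and Jagannath \cite{BGJ} proved that \eqref{flow}, started uniformly in the hemisphere $m>0$, succeeds in bounded time if $\lambda=N^\alpha$ with $\alpha>(p-2)/2$. They conjectured that this exponent is sharp. Modified dynamics, which average over replicas \cite{BCR} or over time \cite{DS}, reach the exponent $(p-2)/4$. For the tensor power iteration, many starting points and long runs were advocated in \cite{SMPI}. Wu and Zhou \cite{WZ} proved that this iteration succeeds at $\lambda=\gamma N^{(p-2)/2}$ with $\gamma\to0$ slowly. They placed the logarithm of the number of steps between two different multiples of $\gamma^{-2/(p-2)}$. Their analysis uses the fact that every step meets almost fresh noise. The gradient flow, in contrast, has a long memory and slows down as it ages \cite{CK}.

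Sazonov \cite{Saz} suggested that random starting points may improve the performance of the gradient dynamics, and formally derived large-$N$ equations of the melonic type for this setting. We quantify this suggestion for isotropic initial conditions and the hard spherical constraint. Put
\begin{equation}\label{par}
\begin{gathered}
 d=p-1,\qquad b=\sqrt{pd},\qquad \kappa=\frac{(p-2)^2}{2p(p-1)},\\
 m_*=(b\lambda)^{-1/(p-2)},\qquad L=\sqrt N\,m_* .
\end{gathered}
\end{equation}
Fixing $L$ is the same as fixing $\gamma=\lambda N^{-(p-2)/2}$, and large $L$ means a weak signal. The constant in the abstract is $K_p=\kappa\,b^{-2/(p-2)}$, so that $\kappa L^2=K_pN\lambda^{-2/(p-2)}$. For $p=3$ this equals $N/(72\lambda^2)$.

\begin{theorem}\label{T1}
Let $N\to\infty$ with $L\in(0,\infty)$ fixed.
\begin{enumerate}
\item[(a)] The time $\tau_N$ converges in law to an almost surely finite random variable $\tau^{L}$. The recovery times of any fixed number of independent starts, on the same tensor, converge to independent copies of $\tau^L$.
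\item[(b)] For every $\delta>0$ there are $L_0,T_0$ such that, for all $L\ge L_0$ and $T\ge T_0$,
\begin{equation}\label{main}
 \min\big\{1-\delta,\ e^{-(\kappa+\delta)L^2}\log T\big\}\le\PP(\tau^L\le T)\le e^{-(\kappa-\delta)L^2}\log T .
\end{equation}
In particular, $L^{-2}\log\log\tau^L\to\kappa$ in probability as $L\to\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
Let $\lambda\to\infty$ and $\lambda=o(N^{(p-2)/2})$, and fix $\delta>0$. Run \eqref{flow} from $M$ independent starts on the same tensor.
\begin{enumerate}
\item[(a)] If $M\le e^{(\kappa-\delta)L^2}$, then for every fixed $T$, with probability tending to one, no run recovers the signal by time $T$.
\item[(b)] There is $T_0=T_0(p,\delta)$ such that, if $M\ge e^{(\kappa+\delta)L^2}$, then with probability tending to one some run recovers the signal by time $T_0$.
\end{enumerate}
\end{theorem}

Thus there is no positive critical value of $\gamma$. For odd $p$, even the trajectories that start in the wrong hemisphere find the signal. By a diagonal argument, for every $T_N\to\infty$ there is $\lambda=o(N^{(p-2)/2})$ with $\PP(\tau_N\le T_N)\to1$. In the setting of Theorem \ref{T1}, with $L$ and $T$ large, $M$ runs of length $T$ have a sharp threshold at
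\[
 \log(M\log T)=\kappa L^2 .
\]
On this scale, a run of length $T$ is worth $\log T$ restarts.

In section \ref{trees} we represent the large-$N$ dynamics without the signal as a deterministic gradient flow on a space of trees. In section \ref{long} we show that this flow explores only a bounded number of new directions each time $t$ is doubled. No aging ansatz is assumed. In section \ref{spike} we add the signal and prove the theorems.

Constants $c,C>0$ may change from line to line. They depend only on $p$ and on their subscripts. A random quantity is \emph{negligible} if, for every $\eps>0$, its size exceeds $\eps$ with probability exponentially small in $N$. We freely use the comparison principle for Volterra equations with a nonnegative kernel and a nondecreasing, locally Lipschitz nonlinearity.

\section{Tree representation for the gradient flow with random initial conditions}\label{trees}
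The usual large-$N$ description is the Cugliandolo--Kurchan system \cite{CK}, justified for Langevin dynamics in \cite{BDG}. We use a form of it that is local in time. Related tree bases appear in the analysis of iterative algorithms \cite{JP}.

Let $E$ be a finite-dimensional Euclidean space. Put $\cH_{-1}=0$ and $\cH_{k+1}=E\oplus\Sym^d\cH_k$. These spaces are nested. The completion $\cH$ of their union comes with a unitary map $U:\Sym^d\cH\to\cH\ominus E$. Define
\[
 \tilde v=Uv^{\otimes d},\qquad F(v)=\sqrt p\,\ip v{\tilde v}.
\]
Then $\ip{\tilde v}{\tilde w}=\ip vw^d$ and
\[
 \nabla F(v)=\sqrt p\,\tilde v+\sqrt p\,d\,(U^*v)[v^{\otimes(d-1)}],
\]
where the square brackets denote contraction.

The space $\cH$ has an orthonormal basis indexed by finite unordered rooted trees $\sigma$. Every inner vertex has $d$ children, and the leaves are labelled by a basis of $E$. The trees of depth $\dep(\sigma)\le k$ span $\cH_k$. Inequalities between vectors, positive parts $v_+$ and absolute values $v^{\rm abs}$ refer to coordinates in this basis. If $v\ge0$ is a unit vector, then $v_\sigma^2$ is a probability law on trees. In this case $\tilde v\ge0$, and $\tilde v_\sigma^2$ is the law of the tree obtained by joining $d$ independent samples to a new root.

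Fix a basis vector $\se\in E$, and define
\begin{equation}\label{master}
 \dot X=\nabla F(X)-\mu X,\qquad \mu(t)=pF(X(t)),\qquad X(0)=\se .
\end{equation}
The solution stays on the unit sphere, $|\dot X|\le C$, and $\dot\mu=p|\dot X|^2$. Since $\nabla F$ preserves the cone $v\ge0$, we have $X(t)\ge0$. Set $\cC(t,s)=\ip{X(t)}{X(s)}\in[0,1]$. For $s\le t$ define, as in \cite{GM},
\begin{equation}\label{series}
 R(t,s)=e^{-\int_s^t\mu}\sum_{n\ge0}\sum_{\mathcal P}\int_{s<s_1<\dots<s_{2n}<t}\ \prod_{\{i,j\}\in\mathcal P}b^2\cC(s_i,s_j)^{d-1},
\end{equation}
where $\mathcal P$ runs over the non-crossing pairings of $2n$ points. Splitting a pairing at the partner of its last point gives $R(s,s)=1$ and
\begin{equation}\label{dyson}
 \partial_tR(t,s)=-\mu(t)R(t,s)+\int_s^t\Sigma(t,v)R(v,s)\dd v,\qquad\Sigma=b^2\cC^{d-1}R .
\end{equation}

\begin{lemma}\label{duh}
We have $0<R\le\cC\le1$ and
\begin{equation}\label{rep}
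 X(t)=R(t,0)\,\se+\sqrt p\int_0^tR(t,s)\tilde X(s)\dd s .
\end{equation}
If $\se'\in E$ is a unit vector orthogonal to $\se$, and $J(t,s)$ is the Jacobian of the flow \eqref{master} along $X$, then $\ip{\se'}{J(t,s)\se'}=R(t,s)$.
\end{lemma}

\begin{proof}
On a bounded time interval, add a small force $\beta(t)\se'$ to \eqref{master}, and define $\mu,\cC,R$ from the forced solution. Let
\[
 Y(t)=R(t,0)\se+\int_0^tR(t,s)\big(\sqrt p\,\tilde X(s)+\beta(s)\se'\big)\dd s.
\]
By \eqref{dyson},
\begin{equation}\label{Yeq}
 \dot Y=-\mu Y+\sqrt p\,\tilde X+\beta\se'+\int_0^t\Sigma(t,v)Y(v)\dd v.
\end{equation}
Also $\sqrt p\,d\,(U^*Y)[X^{\otimes(d-1)}]=\int_0^t\Sigma(t,v)X(v)\dd v$. Hence $V=X-Y$ solves the homogeneous linear equation
\[
 \dot V=-\mu V+\sqrt p\,d\,(U^*V)[X^{\otimes(d-1)}]+\int_0^t\Sigma(t,v)V(v)\dd v,\qquad V(0)=0,
\]
and vanishes. For $\beta=0$ this is \eqref{rep}. In general it gives $\ip{\se'}{X(t)}=\int_0^tR(t,s)\beta(s)\dd s$, and the first order in $\beta$ identifies the Jacobian.

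Finally, take $\beta=0$ and pair \eqref{Yeq} with $X(s)$. By positivity, $\cC(\cdot,s)$ is a supersolution of the linear equation \eqref{dyson}. Thus $R\le\cC$.
\end{proof}

The next lemma is proved by sequential Gaussian conditioning, in the manner of \cite{Bol}.

\begin{lemma}\label{embed}
Fix $k$. Every isometry $E\to\RR^N$ independent of $W$ extends, for large $N$, to a random isometry $\iota:\cH_{k+1}\to\RR^N$ such that
\[
 \sup\big\{|\nabla H_0(\iota v)-\iota\nabla F(v)|:\ v\in\cH_k,\ |v|\le1\big\}
\]
is negligible.
\end{lemma}

\begin{proof}
The case $k=-1$ is trivial. Suppose that $\iota$ has been built on $\cH_k$ by revealing $\nabla H_0$ on $\iota\cH_{k-1}$. This reveals the components of $W$ with at most one index orthogonal to $\iota\cH_{k-1}$. Conditionally, the remaining part of $W$ is standard Gaussian. For $v\in\cH_k$ we split $\nabla H_0(\iota v)$ into two parts.

The part in $\iota\cH_k$ is given by the gradient of the polynomial $H_0\circ\iota$ on $\cH_k$. Classify its monomials by their degree in the variables of $\cH_k\ominus\cH_{k-1}$. Those of degree at most one are determined by the gradient on $\cH_{k-1}$. By induction they agree with those of $F$, up to negligible errors. The others have Gaussian coefficients of variance $O(1/N)$, and they do not occur in $F|_{\cH_k}$.

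The orthogonal part is $\Gamma v^{\otimes d}$ for a linear map $\Gamma:\Sym^d\cH_k\to(\iota\cH_k)^\perp$. By induction, $\Gamma$ is negligible on $\Sym^d\cH_{k-1}$. On the orthogonal complement $S$ of that subspace, $\Gamma$ has independent centered Gaussian entries of variance $p/N$. Since $\dim S$ is fixed, $p^{-1/2}\Gamma|_S$ differs negligibly from the isometry in its polar decomposition. Use this isometry to define $\iota$ on $US=\cH_{k+1}\ominus\cH_k$. Then $\Gamma v^{\otimes d}$ matches the part of $\iota\nabla F(v)$ outside $\iota\cH_k$.
\end{proof}

A standard net argument bounds all derivatives of $H_0$ by $C$ on the ball of radius two, outside an event of probability $e^{-cN}$. We discard this event. Let $x^0(t)$ be the flow of the field $\mathcal V(x)=\nabla H_0(x)-pH_0(x)x$ started at $x(0)$, and let $J_N(t,s)$ be its Jacobian. Let $x'^0$ be the same flow from an independent start. By rotation invariance, we may take $u=G/|G|$ with $G$ an independent standard Gaussian vector.

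\begin{proposition}\label{limit}
Uniformly on every bounded time interval, the quantities
\[
 \ip{x^0(t)}{x^0(s)}-\cC(t,s),\qquad\ip u{J_N(t,s)u}-R(t,s),\qquad\ip{x^0(t)}{x'^0(s)}
\]
are negligible.
\end{proposition}

\begin{proof}
Let $E$ have the basis $\se,\se'$. Send it to the orthonormalization of $(x(0),u)$, or of the two starts. This changes the second vector negligibly. Approximate the flows and their linearizations by Euler schemes. The error tends to zero with the step, uniformly in $N$. For a fixed step, the schemes in $\cH$ stay in some $\cH_k$. Lemma \ref{embed} bounds a polynomial map on this finite-dimensional space, and hence also its derivative. So $\iota$ carries the schemes in $\cH$ to those in $\RR^N$, up to negligible errors.

This proves the first claim and, with Lemma \ref{duh}, the second. The flows started at $\se$ and $\se'$ are supported on trees with different leaf labels, which proves the third.
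\end{proof}

\section{Noise dynamics at large times}\label{long}
From now on $E=\RR\se$. Put
\[
 \pi_t(\sigma)=X_\sigma(t)^2,\qquad\Delta(t)=2b-\mu(t).
\]
The number $2b/p$ is the threshold energy of the $p$-spin model \cite{CK,Subag,Sellke}. We compare two facts: a small $\Delta$ forces the trees to be tall, and tall trees take time to grow.

For a set $\cA$ of trees and $\alpha\in(0,1]$, define a \emph{height} $D$ by $D(\se)=0$ and
\begin{equation}\label{height}
 D(\sigma)=\max_{i\le d}\Big[D(\sigma_i)+\alpha+\mathbf 1\{\sigma_j\in\cA\text{ for some }j\ne i\}\Big],
\end{equation}
where $\sigma_1,\dots,\sigma_d$ are the subtrees at the root. The choice $\cA=\emptyset$, $\alpha=1$ gives the depth. Let
\[
 Q(\sigma)=\pi_t\big(D<D(\sigma)\big),\qquad f(q)=\sqrt{d\,q^{d-1}} .
\]

\begin{lemma}\label{static}
At every time, $\Delta\ge0$, and the following hold for integers $k\ge1$.
\begin{enumerate}
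\item[(i)] $|f(Q)X-\tilde X|^2\le C\Delta$.
\item[(ii)] Any $k$ consecutive depths have total $\pi_t$-mass at most $C(k\Delta)^{1/d}$.
\item[(iii)] If $\pi_t(\cA)\ge\eta$ and $\pi_t(D\ge k)\le\eta/4$, then $\eta^3\le Ck\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sample $\sigma_1,\dots,\sigma_d$ independently from $\pi_t$, and join them into a tree $\tilde\sigma$. Independently choose $\xi_i$ uniformly between $Q(\sigma_i)$ and $\pi_t(D\le D(\sigma_i))$. The $\xi_i$ are independent and uniform on $[0,1]$. Their maximum $\xi^*$ has density $f^2$, and $\xi^*\le Q(\tilde\sigma)$. Both $\EE f(\xi_1)$ and $\EE[1/f(\xi^*)]$ equal $\int_0^1f=2\sqrt d/p$. Since $\mu=p^{3/2}\ip X{\tilde X}$, expanding the square gives
\begin{equation}\label{sos}
\begin{split}
 \frac{2\Delta}{p^{3/2}}={}&\sum_{\sigma\ne\se}\frac{\big(f(Q(\sigma))X_\sigma-\tilde X_\sigma\big)^2}{f(Q(\sigma))}
 +\EE\big[f(\xi_1)-f(Q(\sigma_1))\big]\\
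 &+\EE\Big[\frac1{f(\xi^*)}-\frac1{f(Q(\tilde\sigma))}\Big].
\end{split}
\end{equation}
All three terms are nonnegative, and the first gives (i).

For (ii), take $D=\dep$. If the mass in question is $q$, the corresponding values of $\xi_1$ fill an interval of length $q$. It is cut into at most $k$ pieces, and $Q(\sigma_1)$ is the left end of the piece containing $\xi_1$. On the upper half of the interval, $f'\ge cq^{d-2}$. By Cauchy--Schwarz, the second term of \eqref{sos} is at least $cq^{d-2}\cdot q^2/k$.

For (iii), the values of $\lfloor D(\sigma_1)\rfloor$ cut the interval $[1-\eta/2,1-\eta/4]$ into at most $k$ pieces. Condition on $(\sigma_1,\xi_1)$, with $\xi_1$ in this interval. With probability at least $c\eta$, we have $\xi^*=\xi_1$ and $\sigma_2\in\cA$. Then $D(\tilde\sigma)>D(\sigma_1)+1$, so $Q(\tilde\sigma)$ is at least the right end of the piece containing $\xi_1$. Since $-(1/f)'\ge c$, the third term of \eqref{sos} is at least $c\eta\cdot\eta^2/k$.
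\end{proof}

The next rate has been observed numerically \cite{FFR}. We need only the upper bound.

\begin{lemma}\label{rate}
$\Delta(t)\le C(1+t)^{-2/3}$.
\end{lemma}

\begin{proof}
Let $T$ be large, and put
\[
 \eps=T^{-1}\max\{\Delta(T),T^{-2/3}\},\qquad \ell_0=\tfrac16\eps^{-1/2},\qquad\delta=\Delta(2T).
\]
Some interval $[s_0,s_0+4\ell_0]\subset[T,2T]$ has $\int|\dot X|^2\le8\ell_0\eps$. For $v<w$ in it,
\[
 1-\cC(w,v)\le\tfrac12(w-v)\int_v^w|\dot X|^2\le\tfrac12 ,
\]
and therefore $-\log\cC(w,v)\le(w-v)\int_v^w|\dot X|^2$.

Fix $\ell\le2\ell_0$, and average the series \eqref{series} for $R(s+\ell,s)$ over $s\in[s_0,s_0+2\ell_0]$. For a pair of points at distance $a$, the average of $-\log\cC^{d-1}$ is at most $4d\eps a^2$. Let $\cZ(\ell)$ be the sum over pairings in \eqref{series}, without the exponential prefactor, with the pair weight $k(a)=b^2e^{-4d\eps a^2}$. Jensen's inequality for each term, together with $R\le1$ and $\mu\le2b-\delta$, gives
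\begin{equation}\label{Zbound}
 \cZ(\ell)\le e^{(2b-\delta)\ell},\qquad\ell\le2\ell_0 .
\end{equation}
As in \eqref{dyson}, $\cZ(0)=1$ and $\cZ'=(k\cZ)*\cZ$.

We claim that $\delta\le C\eps^{2/5}$, and may suppose that $\delta\ge\eps^{2/5}$. For $z\in[\delta/4,\delta/2]$ let
\[
 \phi(z)=b\int_0^{\ell_0}\cZ(\ell)\,e^{-(2b-\delta+z)\ell}\dd\ell .
\]
Integrate the equation for $\cZ$ against $e^{-(2b-\delta+z)\ell}$ over $[0,2\ell_0]$. On the left, integrate by parts. By \eqref{Zbound}, the terms with $\ell\ge\ell_0$ contribute at most $C\delta^{-1}e^{-\delta\ell_0/4}$. This is $o(\delta)$, because $\delta\ell_0\ge\eps^{-1/10}/6$. On the right, restrict both convolution variables to $[0,\ell_0]$, where $k(a)\ge b^2\max\{c,1-4d\eps a^2\}$. We get
\[
 \phi\,\max\{c\phi,\ \phi-4d\eps\phi''\}\le-1+\Big(2-\frac\delta{2b}\Big)\phi+o(\delta).
\]
The first entry of the maximum gives $1/3\le\phi\le C$. The second then gives
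\[
 (\phi-1)^2+\delta\le C\eps\phi''.
\]
Test this against $\psi(z)=\sin^4(4\pi z/\delta)$ on $[\delta/4,\delta/2]$. Since $(\psi'')^2\le C\delta^{-4}\psi$,
\[
 \int\big((\phi-1)^2+\delta\big)\psi\le C\eps\int(\phi-1)\psi''\le\int(\phi-1)^2\psi+C\eps^2\delta^{-3}.
\]
Thus $\delta^5\le C\eps^2$, as claimed.

In terms of $A(T)=\max\{1,T^{2/3}\Delta(T)\}$, the claim gives $A(2T)\le CA(T)^{2/5}$. So $A$ is bounded along dyadic times. The monotonicity of $\Delta$ finishes the proof.
\end{proof}

\begin{lemma}\label{speed}
Let $t\ge1$, $\alpha\in[1/t,1]$ and $\int_0^t\pi_v(\cA)\dd v\le\alpha t$. Put $\theta=(\alpha t)^{-1/3}$. Then the height \eqref{height} satisfies, for all $v\le t$ and $k\ge0$,
\[
 \pi_v(D\ge k)\le\exp\big(Ct^{1/3}-2\theta k\big).
\]
\end{lemma}

\begin{proof}
Let $a(v)=|e^{\theta(D\wedge k)}X(v)|$. Bound the exponential of the maximum in \eqref{height} by the sum of the exponentials. The subtrees are independent and $\theta\le1$, so
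\[
 |e^{\theta(D\wedge k)}\tilde X(v)|\le\sqrt d\,\big(1+w(v)\big)a(v),\qquad w(v)=C\theta\big(\alpha+\pi_v(\cA)\big).
\]
Note that $\int_0^tw^3\le C$.

Replacing $\cC$ by $1$ in \eqref{series} gives $R(v,s)\le e^{\int_s^v\Delta}\,r(v-s)$, where
\begin{equation}\label{free}
 b\,r(\ell)=e^{-2b\ell}I_1(2b\ell)/\ell
\end{equation}
and $I_n$ are the modified Bessel functions. The function \eqref{free} is the first passage density to level $1$ of the simple random walk that jumps at rate $b$ in each direction. So it has mass one, and its $n$-th convolution power is $ne^{-2b\ell}I_n(2b\ell)/\ell$. By the identity $2nI_n(z)=z(I_{n-1}(z)-I_{n+1}(z))$,
\[
 \nu(\ell):=\sum_{n\ge1}(br)^{*n}(\ell)=be^{-2b\ell}(I_0+I_1)(2b\ell)\le C(1+\ell)^{-1/2}.
\]

By \eqref{rep}, the function $\hat a(v)=a(v)e^{-\int_0^v\Delta}$ satisfies $\hat a\le r+br*\hat a+br*(w\hat a)$. Iterating the middle term gives $\hat a\le\nu/b+\nu*(w\hat a)$. Put $\beta(v)=\hat a(v)\exp(-vt^{-2/3})$. H\"older's inequality with exponents $3/2$ and $3$ yields
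\[
 \beta(v)^3\le C+Ct^{1/3}\int_0^vw^3\beta^3 .
\]
Gronwall's inequality gives $\beta\le e^{Ct^{1/3}}$ on $[0,t]$. By Lemma \ref{rate}, a bound of the same form holds for $a$. Markov's inequality concludes.
\end{proof}

Divide the time axis into the blocks $B_j=[t_j,t_{j+1}]$, where $t_j=2^j-1$ and $j\ge0$.

\begin{proposition}\label{geom}
There is $\rho\in(0,1)$ such that, for $i\le j$, $s\in B_i$ and $t\in B_j$:
\begin{enumerate}
\item[(a)] $\cC(t,s)+\ip{X(t)}{\tilde X(s)}\le C\rho^{j-i}$;
\item[(b)] for $\eta\le1$, every $\eta$-separated subset of $X(B_j)$ has at most $C\eta^{-C}$ points;
\item[(c)] $\int_{B_i\cap[0,t]}R(t,v)\dd v\le C\rho^{j-i}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $k=\lceil C_1(1+j-i)2^{2i/3}\rceil$ with $C_1$ large. Apply Lemma \ref{speed} to the depth on $[0,2^{i+1}]$. It shows that the parts of $X(s)$ and $\tilde X(s)$ of depth above $k$ have squared norm at most $Ce^{-(j-i)}$. By Lemmas \ref{static}(ii) and \ref{rate},
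\[
 \pi_t(\dep\le k)\le C\big((1+j-i)\,2^{-2(j-i)/3}\big)^{1/d}.
\]
Split the scalar products at depth $k$ and use Cauchy--Schwarz.

(b) We first show that a set of trees which has some mass now has had it for a positive fraction of the past. Precisely, for large $t$ and $q\ge1/t$,
\begin{equation}\label{occ}
 \pi_t(\cA)\ge q\quad\Longrightarrow\quad1+\int_0^t\pi_v(\cA)\dd v\ge cq^9t .
\end{equation}
Indeed, define $\alpha$ by $\alpha t=\max\{1,\int_0^t\pi_v(\cA)\dd v\}$, and take $k=\lceil C_1\alpha^{1/3}t^{2/3}\rceil$. Lemma \ref{speed} gives $\pi_t(D\ge k)\le e^{-t^{1/3}}\le q/4$. Lemmas \ref{static}(iii) and \ref{rate} then give $q^3\le C\alpha^{1/3}$, which proves \eqref{occ}.

Next we attach disjoint sets of trees to separated points. Let $X_1,\dots,X_n\in X(B_j)$ be $\eta$-separated. Put $w=\eta^2/4$ and $\eps=2^{-2j/(3d)}$. By Lemma \ref{static}(ii), each single depth has mass at most $C\eps$. Let $k_a$ be the smallest integer for which the part $V_a$ of $X_a$ of depth above $k_a$ has $|V_a|^2\le w$. Then $|V_a|^2\ge w-C\eps$.

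Fix $a\ne a'$, and let $k=\max(k_a,k_{a'})$ and $\omega=\ip{V_a}{V_{a'}}$. Let $q_0=\ip{X_a}{X_{a'}}\le1-2w$, and let $q_1$ be the contribution to $q_0$ from depths below $k$. Then $q_0-q_1\le\omega+C\eps$. The parts of $\tilde X_a$ and $\tilde X_{a'}$ of depth above $k$ have scalar product
\[
 q_0^d-q_1^d\le d(1-2w)^{d-1}\omega+C\eps .
\]
At these depths $Q\ge1-w$ for both vectors. By Lemma \ref{static}(i) and positivity, the same scalar product is at least $d(1-w)^{d-1}\omega-C\eps$. Therefore $\omega\le C\eps/w$.

Let $\cA_a$ be the set of trees on which $V_a$ is strictly larger than every other $V_{a'}$. These sets are disjoint, and the mass of $\cA_a$ under $X_a$ is at least
\[
 |V_a|^2-\sum_{a'\ne a}\ip{V_a}{V_{a'}}\ge w-Cn\eps/w .
\]
Suppose that $j$ is large, that $\eta\ge2^{-c_1j}$ with $c_1$ small, and that $n=\lceil C_2w^{-9}\rceil$. Then this mass is at least $w/2$, and $n\le2^j$. Summing \eqref{occ} over $a$ gives $n+2^{j+1}\ge cnw^92^j$, which is false for large $C_2$. This proves (b) in this range. For the remaining $j$ and $\eta$, the bound $|\dot X|\le C$ gives $n\le1+C2^j/\eta\le C\eta^{-C}$.

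(c) By (b) with $\eta=1$, there is a set $S_i\subset B_i$ of at most $C$ times such that $\max_{s\in S_i}\cC(v,s)\ge1/2$ for every $v\in B_i$. By \eqref{rep},
\[
 \ip{X(t)}{\tilde X(s)}=\sqrt p\int_0^tR(t,v)\,\cC(v,s)^d\dd v.
\]
Sum over $s\in S_i$ and use (a).
\end{proof}

We record two consequences. The vectors $Z_i=2\sum_{s\in S_i}X(s)$ satisfy
\begin{equation}\label{Z}
 Z_i\ge0,\qquad\ip{Z_i}{X(t)}\ge1\ \text{ on }B_i,\qquad\ip{Z_i}{Z_j}\le C\rho^{|i-j|}.
\end{equation}
Also, by (a), points of the trajectory chosen one from each block have a Gram matrix of bounded norm. Hence
\begin{equation}\label{bessel}
 \sum_j\sup_{t\in B_j}\ip g{X(t)}^2\le C|g|^2,\qquad g\in\cH .
\end{equation}

\section{Spiked tensor model}\label{spike}
We now restore the signal. Put $y_N=m/m_*$ and $\zeta_N=\ip u{x^0}/m_*$, and let $T_A$ be the first time when $|y_N|\ge A$. Define
\[
 \cK y(t)=\frac bd\int_0^tR(t,s)\,y(s)^d\dd s .
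\]

\begin{lemma}\label{reduce}
Fix $T$ and $A$, and let $\lambda\to\infty$. For large $N$ we have $T_A\le\tau_N$, and the following hold.
\begin{enumerate}
\item[(i)] On $[0,T_A\wedge T]$,
\[
 |y_N-\zeta_N-\cK y_N|\le C_{A,T}\Big(m_*+\sup_{s\le t\le T}|\ip u{J_N(t,s)u}-R(t,s)|\Big),
\]
and the right side is negligible.
\item[(ii)] There is $A_0(T)$ such that, if $A\ge A_0(T)$, $|\zeta_N|+|\dot\zeta_N|<A$ on $[0,T+1]$, and $T_A\le T$, then $\tau_N\le T_A+CA^{1-d}\le T_A+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim holds once $Am_*<1/2$. Write the flow as
\[
 \dot x=\mathcal V(x)+p\lambda m^d(u-mx),\qquad p\lambda m^d=\frac bd\,m_*y_N^d .
\]
With $\beta(t)=\int_0^tp\lambda|m|^d$, Gronwall's inequality gives $|x-x^0|\le C_T\beta$ on $[0,T+1]$. Before $T_A$ this is $O(m_*)$, so Taylor expansion gives
\[
 x(t)-x^0(t)=\frac bd\,m_*\int_0^tJ_N(t,s)u\;y_N(s)^d\dd s+O(m_*^2).
\]
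Pairing with $u$ and using Proposition \ref{limit} proves (i).

For (ii), write $\dot m=p\lambda m^d(1-m^2)+\mathcal E$. Here $\mathcal E=\ip u{\mathcal V(x)}$ satisfies $|\mathcal E|\le Am_*+C_T\beta$. Work up to the time when $|m|=1/2$. The quantity $\frac34\dot\beta-|\mathcal E|$ is at most the derivative of $m$ if $d$ is even, and at most the derivative of $|m|$ if $d$ is odd. Gronwall's inequality gives $\beta\le C_T(\bar m+Am_*)$, where $\bar m$ is the running maximum of $|m|$.

Whenever $|m|=\bar m\ge Am_*$, we thus have $|\mathcal E|\le C_T|m|$, whereas $p\lambda|m|^d\ge\frac bdA^{d-1}|m|$. For large $A$ it follows that $\dot y_N/y_N^d\ge b/(2d)$ at such times. If $d$ is even, this excludes $y_N(T_A)=-A$. In both cases $|y_N|$ increases after $T_A$, so the inequality persists. Integrating it proves (ii).
\end{proof}

Let $\sg$ be the centered Gaussian process on $\cH$ with $\EE\,\sg(v)\sg(w)=\ip vw$. The limiting overlap equation is
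\begin{equation}\label{volt}
 y=\zeta+\cK y,\qquad\zeta(t)=L^{-1}\sg(X(t)).
\end{equation}
We define $\tau^L$ as the maximal time of existence of its continuous solution. If $\tau^L$ is finite, then $y$ is unbounded, and in fact $y\to+\infty$ or $y\to-\infty$. Indeed, by \eqref{dyson} the difference $w=y-\zeta$ solves
\[
 \dot w=\frac bd\,y^d-\mu w+\int_0^t\Sigma(t,v)w(v)\dd v.
\]
The first term dominates at every large running maximum of $|w|$, so $|w|$ is eventually increasing. (For even $d$, note that $w\ge0$.)

The key to \eqref{volt} is the following consequence of \eqref{rep}:
\begin{equation}\label{key}
 \cK\ip gX=d^{-1/2}\ip{\tilde g}X,\qquad g\in\cH .
\end{equation}
For a forcing $\ip hX$, it replaces the equation with memory by the static melonic equation $g=h+d^{-1/2}\tilde g$. The next two lemmas locate its barrier at $|h|^2=2\kappa$. With $\varphi(q)=q^{(d-1)/2}$,
\begin{equation}\label{kappa}
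 2\kappa=1-\frac4p+\frac1d=\int_0^1\big(1-\varphi(q)\big)^2\dd q .
\end{equation}

\begin{lemma}\label{sub}
If $h\ge0$ and $|h|^2<2\kappa$, then there is $g\ge0$ with $|g|\le1$ and $g=h+d^{-1/2}\tilde g$. Consequently $z=\ip gX$ solves $z=\ip hX+\cK z$, and $0\le z\le1$ at all times.
\end{lemma}

\begin{proof}
The equation determines the parts $g_j\ge0$ of depth $j$ recursively. Let $q_j=\sum_{i\le j}|g_i|^2$, with $q_{-1}=q_{-2}=0$. The vector $v_j=g_j-h_j$ has
\[
 |v_j|^2=\frac{q_{j-1}^d-q_{j-2}^d}d=\int_{q_{j-2}}^{q_{j-1}}\varphi^2 .
\]
Suppose that there is a first index $k$ with $q_k>1$. For $j\le k$, use $2\ip{g_j}{v_j}\le a|g_j|^2+|v_j|^2/a$ with $a=\varphi(q_{j-1})\le1$. Since $\varphi$ is increasing,
\[
 |h_j|^2\ge\int_{q_{j-1}}^{q_j\wedge1}(1-\varphi)-\int_{q_{j-2}}^{q_{j-1}}\varphi(1-\varphi).
\]
This also holds when $a=0$, since then $h_j=g_j$. Summing over $j\le k$ gives $|h|^2\ge\int_0^1(1-\varphi)^2=2\kappa$, a contradiction. The last claim follows from \eqref{key}.
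\end{proof}

\begin{lemma}\label{super}
For every $\delta>0$ there are integers $j_0>n$, a number $\eps>0$ and vectors $h_j\ge3\eps\sum_{i=j-n}^jZ_i$, for $j\ge j_0$, with
\[
 |h_j|^2=2\kappa+\delta,\qquad\ip{h_i}{h_j}\le C_\delta\rho^{|i-j|},
\]
such that no continuous function $y$ on $\mathcal J_j=[t_{j-n},t_{j+1}]$ satisfies
\begin{equation}\label{forbid}
 y(t)\ge\ip{h_j}{X(t)}-\eps+\frac bd\int_{t_{j-n}}^tR(t,v)\,y_+(v)^d\dd v\quad\text{for all }t\in\mathcal J_j .
\end{equation}
\end{lemma}

\begin{proof}
Take $a\in(1,2)$ and $z(t)=a\,\cC(t,t_j)$. By \eqref{key},
\[
 z=\ip{h^0}X+\cK z,\qquad h^0=aX(t_j)-d^{-1/2}a^d\tilde X(t_j).
\]
Since $\Delta\to0$, we have $|h^0|^2\to a^2-4a^{p}/p+a^{2d}/d$ as $j\to\infty$. By \eqref{kappa}, we can fix $a$ so that this limit is below $2\kappa+\delta/2$.

By Proposition \ref{geom}(a),(c), the times before $t_{j-n}$ contribute at most $\eps:=C\rho^n$ to $\cK z$ on $\mathcal J_j$. Put
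\[
 h_j=(h^0)_++3\eps\sum_{i=j-n}^jZ_i.
\]
Then $3\eps\le|h_j|\le|h^0|+Cn\rho^n$. Fix $n$ so that $|h_j|^2\le2\kappa+\delta$ for large $j$, and scale $h_j$ up to get equality. The bound on $\ip{h_i}{h_j}$ follows from $(h^0)_+\le aX(t_j)$ and Proposition \ref{geom}(a).

Suppose that $y$ satisfies \eqref{forbid}. Then $w=y-z$ obeys $w\ge\eps+\frac bd\int_{t_{j-n}}^tR\,(y_+^d-z^d)$. So $w$ cannot reach zero, and
\[
 w(t)\ge\eps+\int_{t_j}^tR(t,v)\Big(b\,z^{d-1}w+\frac bd\,w^d\Big)(v)\dd v,\qquad t\ge t_j .
\]
Fix $\ell$ and $a'\in(1,a^{d-1})$. On $[t_j,t_j+\ell]$ we have $\cC\to1$ and $\mu\to2b$ uniformly as $j\to\infty$. Hence $z\to a$ and, by \eqref{series}, $R(t,v)/r(t-v)\to1$ there. For large $j$, the function $\hat w=w(t_j+\cdot)$ therefore satisfies
\[
 \hat w\ge\eps+a'\,br*\hat w+\frac b{2d}\,r*\hat w^d\qquad\text{on }[0,\ell].
\]
The kernel $a'br$ has mass $a'>1$. Thus the solution of the linear equation $w_0=\eps+a'br*w_0$ increases to infinity. Since $\hat w\ge w_0$, and $r\ge c$ on $[0,1]$,
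\[
 \hat w(t)\ge w_0(\ell-1)+c\int_{\ell-1}^t\hat w^d\qquad\text{on }[\ell-1,\ell].
\]
If $\ell$ was chosen large in terms of $\eps$ and $a'$, this forces a blow-up before time $\ell$, a contradiction.
\end{proof}

We use the Dudley and Borell--TIS inequalities \cite{AT} in the following form. Let $\mathcal S$ be a set of vectors of norm at most $\eta\le C$, whose covering numbers at all scales $\eps\le1$ are at most $C_1\eps^{-C}$. Then there is $C'$, depending only on $C_1$ and $p$, such that
\begin{equation}\label{gauss}
 \EE\sup_{\mathcal S}|\sg|\le C',\qquad\PP\Big(\sup_{\mathcal S}|\sg|>C'+\eta z\Big)\le2e^{-z^2/2}.
\end{equation}
By Proposition \ref{geom}(b), this applies to orthogonal projections of $X$ on any fixed number of blocks, uniformly in their position. It also applies to $\ip G\cdot$ along Lipschitz paths in $\RR^N$ on a bounded time interval, such as $x^0$ and $\dot x^0$. In the proofs below we may assume that $\delta<\kappa$.

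\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Convergence.} We have $\zeta_N=(\sqrt N/|G|)L^{-1}\ip G{x^0}$, with $G$ independent of $x^0$. By \eqref{gauss}, the suprema of $|\zeta_N|+|\dot\zeta_N|$ on bounded intervals are tight. By Proposition \ref{limit}, the processes $\zeta_N$ of different starts converge jointly in law to independent copies of $\zeta$.

Fix $T$. Passing to subsequences and using Skorokhod's theorem, we may assume that this convergence is almost sure and uniform on $[0,T+1]$. We may also assume that the above suprema stay bounded and that the errors in Lemma \ref{reduce}(i) tend to zero.

If $t<\tau^L\wedge T$, choose $A>\sup_{[0,t]}|y|$. Gronwall's inequality gives $\tau_N\ge T_A>t$ for large $N$. If $\tau^L<T$, then $|y|$ exceeds any given $A+1$ before $\tau^L$, and the same inequality gives $T_A<\tau^L$ for large $N$. For large $A$, Lemma \ref{reduce}(ii) then gives $\tau_N\le\tau^L+CA^{1-d}$. Hence $\tau_N\wedge T\to\tau^L\wedge T$. This proves the convergence in (a), with values in $[0,\infty]$.

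\emph{Upper bound in \eqref{main}.} We choose $\eps$ small in terms of $\delta$, then $n$ large, and then $\eta$ small. Call an index $j$ \emph{regular} if $|\zeta|\le\ip hX$ on $[t_j,t_{j+n}]$ for some $h\ge0$ with $|h|^2\le2\kappa-\delta/2$.

Let $S$ be the span of an $\eta$-net of $X([t_j,t_{j+n}])$. Its dimension is bounded uniformly in $j$. Write
\[
 \zeta=\ip\omega X+L^{-1}\sg\big((1-P_S)X\big),
\]
where $P_S$ is the projection on $S$ and $L\omega$ is a standard Gaussian vector in $S$. By \eqref{gauss}, for large $L$ the last term is at most $2\eta$ in absolute value on this interval, except with probability $e^{-L^2}$. If moreover $|\omega|^2\le2\kappa-\delta$, then $j$ is regular, with $h=\omega^{\rm abs}+2\eta\sum_{i=j}^{j+n-1}Z_i$. Thus, uniformly in $j$ as $L\to\infty$,
\begin{equation}\label{irr}
 \PP(j\text{ is not regular})\le e^{-(\kappa-\delta/2-o(1))L^2}.
\end{equation}

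It remains to control the memory of earlier blocks. Put
\[
 y_i=\sup_{B_i}|y|,\qquad M_j=\sum_{i<j}\rho^{j-i}y_i.
\]
Call $j$ \emph{calm} if $\tau^L>t_j$, $y_i\le1$ for all $i<j$, and $M_j\le\eps$. The index $0$ is calm.

Let $j$ be calm and regular. By Proposition \ref{geom}(c), the times before $t_j$ contribute at most $C\eps\rho^{l-j}$ to $|\cK y|$ on $B_l$, for $l\ge j$. Put $\bar h=h+C\eps\sum_{l\ge j}\rho^{l-j}Z_l$. The added vector has norm $O(\eps)$, independently of $n$, so $|\bar h|^2<2\kappa$. On $[t_j,t_{j+n}]$, as long as $y$ exists,
\[
 |y(t)|\le\ip{\bar h}{X(t)}+\frac bd\int_{t_j}^tR(t,v)|y(v)|^d\dd v .
\]
Lemma \ref{sub} and comparison give $|y|\le\ip gX\le1$ there, with $|g|\le1$. In particular $\tau^L>t_{j+n}$. By \eqref{bessel}, $\sum_{l=j}^{j+n-1}y_l\le C\sqrt n$. Therefore
\[
 \sum_{l=j+1}^{j+n}M_l\le C(\eps+\sqrt n)\le n\eps
\]
for large $n$, and one of the indices $j+1,\dots,j+n$ is calm.

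By induction, $\tau^L\le T$ requires an index $j$ with $t_j\le T$ that is not regular. There are $O(\log T)$ such indices to consider, so \eqref{irr} proves the upper bound.

\emph{Lower bound in \eqref{main}, and finiteness.} We introduce a monotone function $\Phi$ of the forcing. If $d$ is odd, let $\Phi=\pm1$ when $y$ blows up to $\pm\infty$ by time $T$, and $\Phi=0$ otherwise. If $d$ is even, let $\Phi=1$ when the solution of $\underline y=\zeta+\cK(\underline y_+)$ blows up by time $T$, and $\Phi=0$ otherwise. In this case $\zeta\le\underline y\le y$. By comparison, in both cases $\Phi$ is nondecreasing in $\zeta$, and
\[
 P:=\EE\Phi^2\le\PP(\tau^L\le T).
\]

Take $h_j$ and $\eps$ from Lemma \ref{super}. Let $n_T$ be the number of indices $j\ge j_0$ with $t_{j+1}\le T$. For large $T$ we have $n_T\ge\log T$. For such $j$, put $\gamma_j=\sg(h_j)/|h_j|$ and write
\[
 \zeta=\frac{\gamma_j}{L|h_j|}\ip{h_j}X+\zeta^j,
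\]
where $\zeta^j$ is independent of $\gamma_j$. Given $\zeta^j$, $\Phi$ is a nondecreasing function $\Phi_j$ of $\gamma_j$. Fix $K\ge1$, and put $z_0=KL\sqrt{2\kappa+\delta}$. Consider the event
\begin{equation}\label{event}
 \Phi=0,\qquad|\gamma_j|\le z_0,\qquad\zeta^j\ge-K\eps\ \text{ on }\mathcal J_j .
\end{equation}
By \eqref{gauss} and Markov's inequality, its probability is at least $1-P-C_\delta/(KL)$.

We claim that, on this event, $\Phi_j(z)-\Phi_j(-z)\ge1$ for all $z>z_0$. Since $\Phi_j(z)\ge0\ge\Phi_j(-z)$, it suffices to show that they do not both vanish. Let $d$ be even. Since $\ip{h_j}X\ge3\eps$ on $\mathcal J_j$, the forcing with $\gamma_j=z$ is at least $\ip{h_j}X-\eps$ there. Lemma \ref{super} then gives $\Phi_j(z)=1$. Now let $d$ be odd, and suppose that the two solutions $y^+\ge y^-$ with $\gamma_j=\pm z$ exist on $[0,T]$. We have
\[
 \frac{(y^+)^d-(y^-)^d}2\ge\Big(\frac{y^+-y^-}2\Big)^d.
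\]
So $(y^+-y^-)/2$ satisfies \eqref{forbid}, which is impossible. This proves the claim.

Let $\chi_j=\mathbf 1\{\gamma_j>z_0\}-\mathbf 1\{\gamma_j<-z_0\}$ and $p_0=\PP(\gamma_j>z_0)$. The conditional expectation $\EE[\Phi\chi_j\mid\zeta^j]$ is always nonnegative, and it is at least $p_0$ on the event \eqref{event}. Hence
\[
 \EE\,\Phi\chi_j\ge p_0\Big(1-P-\frac{C_\delta}{KL}\Big).
\]
The $\chi_j$ are centered, so the Hermite expansion (Gebelein's inequality) gives
\[
 \EE\chi_i\chi_j\le2p_0\,|\EE\gamma_i\gamma_j|\le C_\delta\,p_0\,\rho^{|i-j|}.
\]
By Cauchy--Schwarz, $\EE\,\Phi\sum_j\chi_j\le(C_\delta Pn_Tp_0)^{1/2}$. Altogether,
\begin{equation}\label{final}
 1-P\le\frac{C_\delta}{KL}+\Big(\frac{C_\delta P}{p_0\log T}\Big)^{1/2}.
\end{equation}

For fixed $L$, let $T\to\infty$ and then $K\to\infty$. This shows that $\tau^L<\infty$ almost surely. For $K=1$ we have $p_0=e^{-(\kappa+\delta/2+o(1))L^2}$ as $L\to\infty$. If $P\le e^{-(\kappa+\delta)L^2}\log T$ and $L$ is large, then the right side of \eqref{final} is at most $\delta$. This proves the lower bound in \eqref{main}.
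\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Now $L\to\infty$ and $L^2=o(N)$. We use at most $e^{L^2}$ starts. Negligible errors are therefore small simultaneously for all starts and all pairs of starts.

Fix $T$ and a small $\eta$. Let $S$ be spanned by finitely many linearly independent vectors $X(s_l)$, chosen so that $|(1-P_S)X|\le\eta$ on $[0,T]$. By Proposition \ref{limit}, the linear map $X(s_l)\mapsto x_i^0(s_l)$ of the $i$-th start differs negligibly from an isometry $\iota_i:S\to\RR^N$. These isometries are independent of $G$. With high probability,
\[
 |x_i^0-\iota_iP_SX|\le2\eta\ \text{ on }[0,T]\text{ for all }i,\qquad\max_{i\ne i'}\|\iota_i^*\iota_{i'}\|=o(1).
\]
Put $\omega_i=L^{-1}\iota_i^*G$, so that $L\omega_i$ is standard Gaussian in $S$.

Apply \eqref{gauss} with $z=2L$, and take a union bound. With high probability, for all $i$, we have $|\zeta_N^i-\ip{\omega_i}X|\le5\eta$ on $[0,T]$. Likewise $|\zeta_N^i|+|\dot\zeta_N^i|<A$ on $[0,T+1]$, for a constant $A\ge\max\{2,A_0(T)\}$. By Lemma \ref{reduce}(i),
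\begin{equation}\label{approx}
 |y_N^i-\ip{\omega_i}X-\cK y_N^i|\le6\eta\qquad\text{on }[0,T_A^i\wedge T].
\end{equation}

(a) By a union bound, with high probability $|\omega_i|^2\le2\kappa-\delta$ for all $i\le M$. For small $\eta$, the vector $\omega_i^{\rm abs}+6\eta\sum_{t_j\le T}Z_j$ has squared norm below $2\kappa$. Lemma \ref{sub}, \eqref{approx} and comparison give $|y_N^i|\le1$ up to time $T_A^i\wedge T$. Hence $\tau_N^i\ge T_A^i>T$ for all $i$.

(b) Take $h=h_{j_0}$ and $\eps$ from Lemma \ref{super}, and $T=t_{j_0+1}$. Since $h\ge3\eps Z_{j_0}$ and $\cC>0$, we can choose
\[
 9\eta<\min\Big\{\eps,\ \min_{[0,T]}\ip hX\Big\}.
\]
Let $\hat h=P_Sh\ne0$, and keep only the first $\lceil e^{|\hat h|^2L^2/2}\rceil\le M$ starts.

Condition on $W$ and the starts. The variables $L\ip{\omega_i}{\hat h}/|\hat h|$ are standard Gaussian, with correlations that are uniformly $o(1)$. By the Sudakov--Fernique inequality and Gaussian concentration \cite{AT}, their maximum is $(1+o(1))|\hat h|L$ with high probability. A union bound gives $\max_i|\omega_i|\le|\hat h|+o(1)$. So the maximizing index has $\omega_i=\hat h+o(1)$.

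For this index, \eqref{approx} and $|h|\le2$ give
\[
 y_N^i\ge\ip hX-9\eta+\cK y_N^i\qquad\text{on }[0,T_A^i\wedge T].
\]
The forcing is positive, so $y_N^i$ stays positive. If $T_A^i>T$, then $y_N^i$ satisfies \eqref{forbid}, which is impossible. Thus $T_A^i\le T$, and Lemma \ref{reduce}(ii) gives $\tau_N^i\le T+1=:T_0$.
\end{proof}

\section{Concluding remarks}
The saddle point equations of \cite{Saz} always admit a solution with zero overlap. At $\lambda=\gamma N^{(p-2)/2}$, zero macroscopic overlap persists only up to a finite random time, determined by fluctuations of order $N^{-1/2}$. The escape constructed in Lemma \ref{super} follows the correlation function, $m(s)\approx m_*\,\cC(t,s)$. It ends at $m_*$, the overlap at which the spike separates an eigenvalue from the bulk of the Hessian \cite{Ros}. An instability of this kind was used in \cite{SM} to predict the threshold of the gradient flow in the matrix--tensor model. In the pure tensor model the flow reaches it by a rare fluctuation of cost $\kappa L^2$.

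All times in our theorems are fixed before $N\to\infty$. The conjecture of \cite{BGJ}, which concerns times that grow with $N$, is therefore not settled here. Extending \eqref{main} to such times would require a control of the finite-$N$ dynamics well beyond Proposition \ref{limit}.

\end{document}
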